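\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\taumix}{\tau_{\mathrm{mix}}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\by}{\overline{y}}
\DeclareMathOperator{\avg}{avg}

\title{A short analysis of Mirror Prox for solving\\ large-scale Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the use of Mirror Prox on the linearly relaxed saddle-point formulation of an average-reward Markov decision process. Bas-Serrano and Neu showed that, with realizable and coherent features, it finds a policy whose suboptimality decays as $1/T$, with no dependence on the number of states. We give a one-page proof of their theorem from first principles. The proof bounds the normalizing constants of the exponential-weights update, and uses no Bregman divergences, duality gaps or value functions. It gives smaller constants, allows larger step sizes, and needs only half of the realizability assumption.
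\end{abstract}

\section{Introduction}
An optimal policy of a Markov decision process (MDP) can be found by maximizing a linear function over the stationary state-action distributions \citep{Put94}. The Lagrangian of this linear program is bilinear, and it stays bilinear when both of its arguments are parametrized by a small number of features. First-order methods can therefore be run at a cost per iteration that depends only on the number of features. The difficulty is that the distribution they return is not stationary, so the policy extracted from it need not collect the reward that the distribution promises.

\citet{BN20} resolved this difficulty for the Mirror Prox method of \citet{Nem04}. With $N$ value features, $M$ distribution features and a step size $\eta\le 1/(4N)$, their main result (Theorem~2) bounds the suboptimality after $T$ iterations as
\begin{equation}\label{eq:original}
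\rho^*-\rho_T\le\frac{11\taumix^2U^2N+7\log M}{\eta T},
\end{equation}
where $\taumix$ is a mixing time and $U$ measures the conditioning of the features. Their proof develops the general theory of Mirror Prox and applies it three times: to bound the duality gap at the optimum, to keep the iterates bounded, and to control the violation of the stationarity constraints.

In this paper, we prove the theorem directly from the update rules. The proof rests on two observations. First, the last value iterate $u_{T+1}$ is exactly $-\eta T$ times the constraint violation of the output, as seen through the features. Second, when the logarithms of the normalizing constants are summed, a term $-\frac12\norm{u_{T+1}}_2^2$ is left over. The violation costs an amount linear in $\norm{u_{T+1}}_2$, so this term pays for it. Neither the iterates nor the violation ever have to be bounded.

Later work already offers a way to shorten the original argument. \citet{CTBG20} observed, for discounted MDPs, that the suboptimality equals the duality gap against the value function of the output policy. This idea was carried over to linear features and to average rewards by \citet{NO23,NO24}; see also \citet{JS20}. The simplest earlier route to~\eqref{eq:original} that we know combines it with the compact treatment of Mirror Prox by \citet[Lemma~1 and Proposition~1]{CST21}. Written out in full, that route needs the optimality conditions and three-point identities of both proximal steps, strong convexity of the regularizer in a mixed norm, a Lipschitz estimate in the dual norm, a conversion from regret to duality gap, and a bounded solution of the Poisson equation to serve as comparator. We use Hoeffding's lemma, Jensen's inequality and a geometric series in their place. The comparator route can also improve the constants in~\eqref{eq:original}, so our contribution is the proof rather than the constants.

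The individual devices are not ours. Summing log-normalizers and applying Hoeffding's lemma is the classical analysis of exponential weights \citep[Chapter~2]{CL06}. Potentials conjugate to the regularizer underlie the dual extrapolation method of \citet{Nes07} and the energy analyses of learning in games \citep{BP19,LBPVW26}. Reading a multiplier as accumulated constraint violation, and tracking its square, is the virtual-queue technique \citep{YN17}.

Sections~\ref{sec:prelim} and~\ref{sec:relax} set up the problem, Section~\ref{sec:alg} states the results, and Section~\ref{sec:analysis} contains the whole proof of the theorem. Section~\ref{sec:disc} closes with some remarks. The appendix is not needed for the theorem: it shows that a misprint in the original definition of the output has to be corrected.

\paragraph{Notation.} We write $\Delta_M$ for the probability simplex in $\real^M$ and $\ip{\cdot}{\cdot}$ for the standard inner product. State distributions multiply transition matrices from the left.

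\section{Preliminaries}\label{sec:prelim}
The MDP has a finite state space $\X$, a finite action space $\A$, transition probabilities $P(x'|x,a)$ and rewards $r(x,a)\in[0,1]$. A randomized stationary policy $\pi$ has transition matrix $P_\pi(x,x')=\sum_a\pi(a|x)P(x'|x,a)$ and reward vector $r_\pi(x)=\sum_a\pi(a|x)r(x,a)$.

\begin{assumption}[Uniform ergodicity]\label{ass:mix}
There are $C,\tau>0$ such that $\norm{(d-d')P_\pi^k}_1\le Ce^{-k/\tau}\norm{d-d'}_1$ for all policies $\pi$, all state distributions $d,d'$ and all integers $k\ge0$.
\end{assumption}

We set $\taumix=2C(\tau+1)$. Under this assumption, $dP_\pi^k$ converges to a unique stationary distribution $d_\pi$ from every initial $d$. The average reward of $\pi$ is $\rho_\pi=\ip{d_\pi}{r_\pi}$, and $\rho^*=\max_\pi\rho_\pi$.

Let $Q$ be the matrix with entries $Q_{(x,a),x'}=P(x'|x,a)-\mathbb{I}_{\{x'=x\}}$. If a state-action distribution is written as $\mu(x,a)=\nu(x)\pi(a|x)$, then
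\begin{equation}\label{eq:flow}
Q\tr\mu=\nu P_\pi-\nu\qquad\text{and}\qquad\ip{\mu}{r}=\ip{\nu}{r_\pi}.
\end{equation}
In particular, the stationary state-action distribution $\mu^*$ of an optimal policy satisfies $Q\tr\mu^*=0$ and $\ip{\mu^*}{r}=\rho^*$.

\section{The linearly relaxed saddle-point problem}\label{sec:relax}
The features are an $|\X|\times N$ matrix $F$ with entries in $[-1,1]$, and a matrix $W$ whose $M$ rows are distributions on $\X\times\A$. They define the problem
\[
\min_{u\in\real^N}\max_{y\in\Delta_M}\ip{W\tr y}{r+QFu}.
\]
The policy extracted from $y\in\Delta_M$ is $\pi_y(a|x)\propto(W\tr y)(x,a)$, chosen arbitrarily in states of zero mass. We place two conditions on the features.

\begin{assumption}[Realizability]\label{ass:real}
We have $\mu^*=W\tr y^*$ for some $y^*\in\Delta_M$.
\end{assumption}

\begin{assumption}[Coherence]\label{ass:coh}
For each $y\in\Delta_M$ and each $v\in[-1,1]^{\X}$, some $w\in[-U,U]^N$ satisfies $\ip{Q\tr W\tr y}{Fw}=\ip{Q\tr W\tr y}{v}$.
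\end{assumption}

These are implied by the assumptions of the same names in \citet{BN20}. The original versions also ask that the optimal value function be $v^*=Fu^*$ with $\norm{u^*}_\infty\le U\taumix$, and that each $Q\tr W\tr y$ lie in the column space of $F$. We need neither requirement.

\section{Algorithm and main results}\label{sec:alg}
We absorb the step size $\eta>0$ into the data by setting $B=\eta WQF$ and $c=\eta Wr$. Mirror Prox, with the Euclidean regularizer for $u$ and the entropy for $y$, starts from $u_1=0$ and the uniform distribution $y_1$, and computes
\begin{align}
\wh u_{t+1}&=u_t-B\tr y_t, & \wh y_{t+1,i}&=y_{t,i}\,e^{(c+Bu_t)_i}\big/\wh Z_t,\label{eq:up1}\\
u_{t+1}&=u_t-B\tr\wh y_{t+1}, & y_{t+1,i}&=y_{t,i}\,e^{(c+B\wh u_{t+1})_i}\big/Z_t,\label{eq:up2}
\end{align}
where $\wh Z_t$ and $Z_t$ are normalizing constants. It outputs the policy extracted from
\begin{equation}\label{eq:output}
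\by_T=\frac1T\sum_{t=1}^T\wh y_{t+1},
\end{equation}
whose average reward we denote by $\rho_T$. Let $R$ be the largest Euclidean norm of a row of $F$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:mix}--\ref{ass:coh}, if $2\eta R\le1$, then for every $T\ge1$,
\[
\rho^*-\rho_T\le\frac{\frac1{32}\taumix^2U^2N+\log M}{\eta T}.
\]
\end{theorem}

Since $R\le\sqrt N$, every $\eta\le1/(4N)$ is allowed, so the theorem contains~\eqref{eq:original}. If the rows of $F$ are distributions, then $R\le1$ and a constant step size is allowed. Taking $U=R=1$ recovers the tabular guarantee of \citet[Corollary~3]{BN20} as well.

\begin{corollary}
If Assumption~\ref{ass:mix} holds, $F$ and $W$ are identity matrices and $\eta\le1/2$, then
\[
\rho^*-\rho_T\le\frac{\frac1{32}\taumix^2|\X|+\log(|\X||\A|)}{\eta T}.
\]
\end{corollary}

The average~\eqref{eq:output} is the standard output of Mirror Prox. It is also the one that \citet{BN20} analyze, since their gap bound (Corollary~6) comes from summing an inequality at the extrapolated points. Their definition of $\by_T$, however, is printed without the hat. The following fact, proved in Appendix~\ref{app}, shows that the theorem cannot be read that way.

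\begin{proposition}\label{prop:hat}
There is an instance satisfying all the original assumptions, with $N=2$, $U=1$ and $\eta=1/8$, in which the policy extracted from $\frac1T\sum_{t=1}^Ty_t$ violates~\eqref{eq:original} for some $T$.
\end{proposition}

\section{Analysis}\label{sec:analysis}
Each row of $WQF$ is a difference of two convex combinations of rows of $F$, so each row of $B$ has Euclidean norm at most $2\eta R\le1$. Hence, for all $p\in\Delta_M$ and $w\in\real^N$,
\begin{equation}\label{eq:hoeff}
\log\sum_ip_ie^{(Bw)_i}\le\ip{B\tr p}{w}+\tfrac12\norm{w}_2^2.
\end{equation}
This is Hoeffding's lemma. It follows from Taylor's theorem, because the second derivative of $s\mapsto\log\sum_ip_ie^{s(Bw)_i}$ is the variance of a random variable bounded in absolute value by $\norm{w}_2$. Two applications of it give the only estimate we need about the iterates.

\begin{lemma}\label{lem:Z}
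For every $t$, \ $\log Z_t\le\ip{\wh y_{t+1}}{c}+\frac12\norm{u_t}_2^2-\frac12\norm{u_{t+1}}_2^2$.
\end{lemma}

\begin{proof}
Write $u,y,\wh y$ for $u_t,y_t,\wh y_{t+1}$, and let $g=B\tr y$, $\wh g=B\tr\wh y$ and $h=c+Bu$. By~\eqref{eq:up1}, we have $y_ie^{h_i}=\wh Z_t\wh y_i$ and $\wh u_{t+1}=u-g$. Thus~\eqref{eq:hoeff} gives
\begin{equation}\label{eq:first}
\log Z_t-\log\wh Z_t=\log\sum_i\wh y_ie^{-(Bg)_i}\le-\ip{\wh g}{g}+\tfrac12\norm{g}_2^2.
\end{equation}
Next, for $w=\wh g-g$, Jensen's inequality under $\wh y$ and then~\eqref{eq:hoeff} give
\[
\log\wh Z_t+\ip{\wh y}{Bw-h}\le\log\sum_iy_ie^{(Bw)_i}\le\ip{g}{w}+\tfrac12\norm{w}_2^2,
\]
that is, $\log\wh Z_t\le\ip{\wh y}{h}-\frac12\norm{\wh g-g}_2^2$. Adding this to~\eqref{eq:first} cancels $g$ and leaves
\[
\log Z_t\le\ip{\wh y}{c}+\ip{\wh g}{u}-\tfrac12\norm{\wh g}_2^2=\ip{\wh y}{c}+\tfrac12\norm{u}_2^2-\tfrac12\norm{u-\wh g}_2^2.\qedhere
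\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu=W\tr\by_T$. Unrolling~\eqref{eq:up2} and using $y_{T+1,i}\le1$ shows that, for every $i$,
\[
\sum_{t=1}^T(c+B\wh u_{t+1})_i\le\log M+\sum_{t=1}^T\log Z_t.
\]
Average over $i$ with the weights $y^*$ of Assumption~\ref{ass:real}. Since $B\tr y^*=0$ and $\ip{y^*}{c}=\eta\rho^*$, the left side becomes $\eta T\rho^*$. On the right side, the bounds of Lemma~\ref{lem:Z} telescope, and so
\begin{equation}\label{eq:reward}
\eta T\bigl(\rho^*-\ip{\mu}{r}\bigr)\le\log M-\tfrac12\norm{u_{T+1}}_2^2.
\end{equation}

To compare $\ip{\mu}{r}$ with $\rho_T$, write $\mu(x,a)=\nu(x)\pi(a|x)$, where $\pi$ is the output policy. We have $d_\pi-\nu=\sum_{k\ge0}(\nu P_\pi-\nu)P_\pi^k$, and $r_\pi$ takes values in $[0,1]$. By~\eqref{eq:flow}, Assumption~\ref{ass:mix} and $\sum_{k\ge0}e^{-k/\tau}\le\tau+1$,
\begin{equation}\label{eq:mix}
\ip{\mu}{r}-\rho_T=\ip{\nu-d_\pi}{r_\pi}\le\tfrac12\norm{\nu-d_\pi}_1\le\tfrac14\taumix\norm{Q\tr\mu}_1.
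\end{equation}

Finally, \eqref{eq:up2} gives $u_{T+1}=-TB\tr\by_T=-\eta TF\tr Q\tr\mu$. Assumption~\ref{ass:coh}, applied to $\by_T$ and the sign vector of $Q\tr\mu$, therefore provides $w\in[-U,U]^N$ with
\begin{equation}\label{eq:coh}
\eta T\norm{Q\tr\mu}_1=-\ip{u_{T+1}}{w}\le U\sqrt N\norm{u_{T+1}}_2.
\end{equation}
Combining~\eqref{eq:reward}--\eqref{eq:coh} and maximizing a quadratic, we obtain
\[
\eta T(\rho^*-\rho_T)\le\log M+\tfrac14\taumix U\sqrt N\norm{u_{T+1}}_2-\tfrac12\norm{u_{T+1}}_2^2\le\log M+\tfrac1{32}\taumix^2U^2N.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}
The general theory of Mirror Prox is built to handle projections and arbitrary monotone operators, and it carries a comparator through every step. Here the objective is bilinear and the updates meet no inequality constraint, so the comparator cancels from the one-step inequality of \citet{Nem04}. Lemma~\ref{lem:Z} is what remains, and it is quicker to prove directly. Its Jensen step is the familiar derivation of a Pinsker-type inequality from an exponential-moment bound \citep{BG99}. Similarly, \eqref{eq:mix} is Lemma~8 of \citet{BN20} with a better constant, and summing the whole series removes the need for their truncation argument.

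The proof uses each assumption once, which makes it easy to relax them. The optimality of $\mu^*$ plays no role, so without Assumption~\ref{ass:real} the same bound holds against every policy whose stationary state-action distribution has the form $W\tr y$ with $y\in\Delta_M$. If the identity in Assumption~\ref{ass:coh} holds only up to an additive error $\varepsilon$, then~\eqref{eq:coh} gains a term $\eta T\varepsilon$ and the final bound grows by $\taumix\varepsilon/4$. We do not treat features that represent $\mu^*$ only approximately, in which case $B\tr y^*$ need not vanish.

\appendix
\section{The proof of Proposition~\ref{prop:hat}}\label{app}
We build an example in which the iterates oscillate for a long time, and the oscillation gives $y_t$ a small bias that does not average out. The MDP turns this bias into a constant loss of reward.

\subsection{The example}
Let $\gamma\in(0,1/32]$ be a sufficiently small absolute constant, let $\delta=\gamma^2/8000$, and fix an integer $k\ge100/\delta^2$. The states are $s=(s_0,\dots,s_k)\in\{\pm1\}^{k+1}$ and the actions are $(a_0,a_1,a_2)\in\{\pm1\}^2\times\{0,1\}$. A transition sets $s'_l=s_{l-1}$ for $l\ge2$ and draws $(s'_0,s'_1)$ with probability $\frac14+\frac1{16}(a_0s'_0+a_1s'_1)$. All entries of $P_\pi^k$ are at least $8^{-k}$, so Assumption~\ref{ass:mix} holds with $\taumix$ depending only on $k$.

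Call $s$ \emph{unbalanced} if $|s_1+\dots+s_k|>\delta k$. The reward is $0$ if $s$ is unbalanced and $a_2=0$, and is $1$ otherwise. Thus $\rho^*=1$ and $v^*=0$. By Chebyshev's inequality, the unbalanced states have mass $\varepsilon\le1/100$ under the uniform distribution $\nu$.

Row $s$ of $F$ is $(s_0,s_1)$. Each row of $W$ will be a product $\nu\otimes q$, where $q$ is a distribution on actions. If $a_0,a_1$ have means $m_0,m_1$ under $q$, then
\[
\bigl(Q\tr(\nu\otimes q)\bigr)(s)=\tfrac14\nu(s)(m_0s_0+m_1s_1).
\]
This vector lies in the column space of $F$, and coherence holds with $U=1$ by taking $w_l=\sum_s\nu(s)s_lv(s)$ for $l=0,1$.

For a large integer $n$, we index the rows of $W$ by $(b,\sigma,j)\in\{\pm1\}\times\{1,2,3\}^n\times\{0,\dots,3^n\}$, so that $\log M\le3n$. The row with this index has $a_1=b$, $a_2=\mathbb{I}_{\{j=0\}}$ and $m_0=32\xi$, where
\[
\xi=\gamma\bigl(1-\tfrac2n\#\{l:\sigma_l=3\}\bigr)\ \text{ if }b=1,\qquad\xi=0\ \text{ if }b=-1.
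\]
A suitable mixture of rows with $j=0$ has $m_0=m_1=0$, and is therefore stationary and optimal. So realizability holds, with $u^*=0$. For $\eta=1/8$ and $L=1/32$, the corresponding row of $B$ is $(\xi,Lb)$, and the corresponding entry of $c$ is $\eta(1-\varepsilon\mathbb{I}_{\{j\ne0\}})$.

Take $T=800n$, and let $\avg$ denote the average over $t=1,\dots,T$. We show below that, for large $n$,
\begin{equation}\label{eq:bias}
\avg\mathbb{E}_{y_t}[b]\le-\gamma^2/1000=-8\delta.
\end{equation}
This implies the proposition. Indeed, the policy extracted from $\avg y_t$ ignores the state. Under its stationary distribution, $s_1,\dots,s_k$ are independent with a common mean of at most $-2\delta$, so the state is unbalanced with probability at least $0.99$. Under $y_t$, the odds of $j=0$ are $e^{\eta\varepsilon(t-1)}/3^n\le(e/3)^n\le1$, so the policy plays $a_2=0$ with probability at least $1/2$. Its suboptimality is thus at least $0.495$, whereas the right side of~\eqref{eq:original} is at most $0.21+o(1)$ as $n\to\infty$.

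\subsection{The proof of Equation~\eqref{eq:bias}}
Let $\phi(z)=n\log\cosh(\gamma z/n)$ and $z_1=n\log2/(2\gamma)$. Note that $|\phi'|\le\gamma$ and $0\le\phi''\le\gamma^2/n$. Under each iterate $y$, extrapolated or not, the law of $(b,\sigma)$ is proportional to $e^{\xi\theta_0+Lb\theta_1}$, where $\theta\in\real^2$ is the sum of the $u$-vectors used in the updates leading to $y$. Put
\[
z=z_1+\theta_0,\qquad\lambda=L\theta_1+\tfrac12\bigl(\phi(z)-\phi(z_1)\bigr),\qquad p=\tfrac12(1+\tanh\lambda).
\]
For $b=1$ we have $\sum_\sigma e^{\xi\theta_0}=(2e^{\gamma\theta_0/n}+e^{-\gamma\theta_0/n})^n=3^ne^{\phi(z)-\phi(z_1)}$. It follows that $\mathbb{E}_y[b]=\tanh\lambda$ and $B\tr y=(p\phi'(z),L\tanh\lambda)$. Write $u_t=(\alpha,\beta)$, and mark the extrapolated point by a hat and the next iterate by a plus. The updates become
\begin{align*}
\wh z&=z+\alpha,&\wh\lambda&=\lambda+L\beta+\tfrac12\bigl(\phi(\wh z)-\phi(z)\bigr),\\
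z^+&=\wh z-p\phi'(z),&\lambda^+&=\wh\lambda-L^2\tanh\lambda+\tfrac12\bigl(\phi(z^+)-\phi(\wh z)\bigr),\\
\alpha^+&=\alpha-\wh p\phi'(\wh z),&\beta^+&=\beta-L\tanh\wh\lambda,
\end{align*}
starting from $z=z_1$ and $\lambda=\alpha=\beta=0$. They do not involve $k$. Below, $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $n\to\infty$ with $\gamma$ fixed, uniformly in $t$.

\paragraph{Stability.} Let $\omega=L\beta+\frac12\alpha\phi'(z)$ and $H=\phi(z)+\alpha^2+\beta^2$. Whenever $H\le n$, we have $|\alpha|,|\beta|\le\sqrt n$ and $|z|\le2n/\gamma$, and $\phi'$ varies by $O(\gamma^2/\sqrt n)$ between $z$, $\wh z$ and $z^+$. Substituting in the updates gives $\wh\lambda=\lambda+\omega+O(\gamma^2)$ and
\begin{align*}
\lambda^+&=\lambda+\omega-L^2\tanh\lambda+O(\gamma^2),\\
\omega^+&=\omega-L^2\tanh(\lambda+\omega)+O(\gamma^2),\\
H^+&=H-2\omega\tanh\wh\lambda+L^2\tanh^2\wh\lambda+O(\gamma^2).
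\end{align*}
Without their error terms, the first two lines define a map that fixes the origin. In the coordinates $(L\lambda,\omega)$, its Jacobian there is a rotation multiplied by $\sqrt{1-L^2+L^4}<1$, so it is a contraction on a ball of absolute radius. The pair $(\lambda,\omega)$ starts at the origin. Hence, for small $\gamma$ and as long as $H\le n$, we have $\lambda,\omega,\wh\lambda=O(\gamma^2)$ and $H^+-H=O(\gamma^2)$. Initially $H=\frac n2\log\frac98\in(0.058n,0.059n)$, and $T=800n$. By induction, for small $\gamma$ these estimates and $n/20\le H\le n$ hold for all $t\le T+1$.

\paragraph{Oscillation.} The same bounds give
\[
z^+\alpha^+-z\alpha=\alpha^2-\wh p\,z\phi'(z)+O(\sqrt n).
\]
The left side telescopes and has average $o(n)$. As $z\phi'(z)\ge0$, we get $\avg\alpha^2\le\avg z\phi'(z)+o(n)$. The definition of $\omega$ gives $\beta^2=O(\gamma^2n)$. Moreover, $\phi(z)\le z\phi'(z)\le3n\phi'(z)^2/\gamma^2$, by convexity and because $|\zeta|\le3|\tanh\zeta|$ for $|\zeta|\le2$. Therefore
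\[
\frac n{20}\le\avg H\le\frac{6n}{\gamma^2}\avg\phi'(z)^2+O(\gamma^2n)+o(n),
\]
and $\avg\phi'(z)^2\ge\gamma^2/200$ for small $\gamma$ and large $n$.

\paragraph{Bias.} We have $\phi(z^+)-\phi(\wh z)=-p\phi'(z)^2+o(1)$ with $p=\frac12+O(\gamma^2)$, and $\tanh\zeta=\zeta+O(\gamma^6)$ for $\zeta=O(\gamma^2)$. The update of $\lambda$ can thus be written as
\[
\tanh\lambda^++L^2\tanh\lambda=\tanh\wh\lambda-\tfrac14\phi'(z)^2+O(\gamma^4)+o(1).
\]
The update of $\beta$ gives $\avg\tanh\wh\lambda=-\beta_{T+1}/(LT)=o(1)$, and shifting the index gives $\avg\tanh\lambda^+=\avg\tanh\lambda+o(1)$. Averaging the last display, we conclude that
\[
(1+L^2)\avg\tanh\lambda\le-\gamma^2/800+O(\gamma^4)+o(1).
\]
Choosing first $\gamma$ small and then $n$ large proves~\eqref{eq:bias}.\qed

\end{document}
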